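# Near-Linear-Time Exemplar Clustering on Graphs with Ratio $1+2/e+\varepsilon$ via Nearest-Exemplar Column Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Exemplar clustering with metric dissimilarities is the $k$-median problem. Its approximation threshold $1+2/e$ was recently reached, but by an algorithm that solves a linear program of quadratic size and whose exponent grows with the accuracy. Known algorithms that avoid the distance matrix lose much larger factors. In this work, we show that for every fixed $\varepsilon>0$, a randomized algorithm finds a $(1+2/e+\varepsilon)$-approximate solution with at most $k$ exemplars using polylogarithmically many *assignment steps*, each of which sends every point to its nearest member of a given set. For polynomially bounded aspect ratio, this takes near-linear time on undirected graphs and $\tilde O(nk)$ time in a general metric. We also show that polylogarithmically many row and column assignment steps solve the convex relaxation to within $1+\varepsilon$, for any nonnegative dissimilarity matrix of polynomially bounded range.

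## 1 Introduction

Exemplar clustering summarizes a data set by $k$ representatives taken from a list of candidates. It is the natural model when objects cannot be averaged, as with documents or sites on a road network. When the dissimilarity is a metric, it is known as $k$-median.

The problem is NP-hard to approximate within any factor below $\beta:=1+2/e\approx1.736$ [15]. A line of work starting from LP rounding [5] and the primal-dual method [16] led to the ratio $2+\varepsilon$ [7, 4]. In 2026, OpenAI [22] obtained $\beta+\varepsilon$ by refining the iterative rounding of Byrka et al. [4]. That algorithm opens a few extra centers and removes them with the reduction of Li and Svensson [18], in time $n^{f(\varepsilon)}$. For facility location, which has no cardinality constraint, Hajiaghayi, Mahdian and Mirrokni [13] reach the optimal ratio up to $\varepsilon$ in quadratic time.

On large inputs, even writing down the dissimilarity matrix is too expensive. Yen, Malioutov and Kumar [25] therefore proposed solving the convex relaxation by column generation, scoring the columns by sampling through a low-rank factorization. Their iterations take linear time, but their bound on the number of iterations depends on the number of columns and on Hoffman constants. Algorithms with worst-case time bounds give up the quality of the relaxation. Thorup [24] obtains the ratio $9+o(1)$ on graphs in near-linear time. Further fast algorithms appear in [10, 12, 17], and Mettu and Plaxton [21] obtain a constant ratio in $\tilde O(nk)$ time in general metrics. To our knowledge, none of them approaches $\beta$.

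In this paper, we show that both goals can be met at once. Polylogarithmically many nearest-exemplar assignments suffice to solve the relaxation, to round it, and to meet the budget $k$ exactly, with total loss $\beta+\varepsilon$. On a graph, each assignment is one run of Dijkstra's algorithm. There are three ingredients.

- A column generation method raises all columns of nearly maximal score together. It combines ideas from Young's positive LP solvers [26] with Cohen's size estimator [6].
- A batched form of the rounding in [22, 13] freezes the opening rates within each batch. Estimation errors then affect only the number of centers, which we control by damping influential centers.
- An exact-budget procedure isolates a small set of centers that may have to be closed. Rounding alone cannot suffice, since the relaxation has integrality gap at least 2.

The constant $\beta$ enters the rounding through one inequality from the preprints [22, 13], which we quote as Lemma 2. Our results are theoretical: the dependence on $\varepsilon$ is very large, and we report no experiments.

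## 2 Problem Setup

Let $(V,d)$ be a metric space on $n$ points, $I$ a multiset of clients in $V$, and $J\subseteq V$ a set of candidates. We assume that nonzero distances lie in $[1,\Delta]$ and that $|I|\le n\Delta$. Copies of a client are stored as one weighted point. Given $1\le k\le|J|$, the problem is

$$\mathrm{opt}=\min_{S\subseteq J,\ |S|\le k}\mathrm{cost}(S),\qquad \mathrm{cost}(S)=\sum_{i\in I}d(i,S).\tag{1}$$

The convex relaxation is defined for any $N\times M$ matrix $\mathbb D$ with entries in $\{0\}\cup[1,\Delta]$, in which case we put $n=N+M$. Its penalized form, studied in [25], is

$$\min_{W\ge0,\ W\mathbf 1=\mathbf 1}\ \mathrm{tr}(\mathbb D^TW)+\lambda\sum_j\max_iW_{ij}.\tag{2}$$

A solution is described by its column capacities $y\ge0$, from which each row takes its cheapest unit. Write $|y|=\sum_jy_j$, $y(B)=\sum_{j\in B}y_j$ and $B(i,r)=\{j:\mathbb D_{ij}\le r\}$. We also allow row weights $\omega_i$ and *caps* $L_i$, and define

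$$C(y)=\sum_i\omega_i\int_0^{L_i}[1-y(B(i,r))]_+\,dr.\tag{3}$$

This is the assignment cost when row $i$ may leave mass unassigned at price $L_i$. It is convex and nonincreasing in $y$. In the metric case,
$$C(\mathbf 1_S)=\sum_i\omega_i\min\{L_i,d(i,S)\}.$$
Given an accuracy $\delta$, let $C^+$ denote (3) for the matrix $(1+\delta)\mathbb D$ with the same caps. Then $C\le C^+\le(1+\delta)C$.

We count arithmetic operations on reals. The notation $\tilde O$ hides a fixed power of $\log(n\Delta)$, and a subscript allows a factor depending on that parameter. All our estimates hold with high probability (w.h.p.). Expectations refer to the process in which a failed estimate is replaced by the exact value. This process coincides with the actual one w.h.p.

## 3 Accessing the Dissimilarity Matrix by Assignment Steps

An *assignment step* takes a set of columns and returns, for every row, a column of the set with the smallest entry, together with that entry. The same operation on $\mathbb D^T$ also counts as one step. For problem (1), the matrix is $d$ on $V\times V$.

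On a graph with edge set $E$, a step takes $O(|E|+n\log n)$ time. For a Bregman divergence in the plane, it is point location in a lower envelope of planes and takes $O(n\log n)$ time. In a metric, $O(\log n)$ steps also find the nearest *other* member of a set for each of its members: split the set according to each bit of the index. All our procedures use $\tilde O(n)$ further operations per step, up to factors depending on the accuracy.

The following is Cohen's estimator [6], expressed in assignment steps.

**Lemma 1 (Ball Sums).** *Let $a\ge0$ be column weights whose nonzero values differ by a factor of at most $e^\chi$. With $\tilde O((1+\chi)/\eta^3)$ assignment steps we obtain, w.h.p., for every row $i$ a nondecreasing step function that is within a factor $1+\eta$ of $a(B(i,r))$ for all $r$. The same holds for $\mathbb D^T$.*

By rescaling, we can choose the direction of the error. For any nonincreasing $f_i\ge0$, the sum $\sum_ja_jf_i(\mathbb D_{ij})$ is a nonnegative combination of ball masses. It is therefore estimated to the same accuracy, even if $f_i$ is chosen afterwards.

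## 4 Optimization Algorithm

### 4.1 Column Generation

Let $\delta,\xi\in(0,1)$ be the relative and additive accuracies. Round the entries of $\mathbb D$ up to the radii $r_0=0$ and $r_l=(1+\delta)^{l-1}$ for $l\ge1$. The list stops at the first radius that is at least $\Delta$, and is followed by $\infty$. The objective becomes

$$\tilde C(y)=\sum_ew_e[1-y(B_e)]_+,\qquad C\le\tilde C\le C^+.$$

Here $e=(i,l)$, $B_e=B(i,r_l)$, and $w_e$ is $\omega_i$ times the length of $[r_l,r_{l+1})\cap[0,L_i)$.

We minimize $\tilde C$ under a budget $|y|\le K$ by raising a coverage target $s$ gradually to 1. Put
$$\eta=\delta/10,\qquad \xi_0=\xi/10,\qquad q=\ln(1/\xi_0)/\eta,\qquad \psi(u)=q^{-1}\ln(1+e^{qu}).$$
Call a term $e$ *live* if $y(B_e)<1$. The score of column $j$ is

$$g_j=\sum_{e\text{ live},\ j\in B_e}p_e,\qquad p_e=w_e\,\psi'(s-y(B_e)).$$

One use of Lemma 1 per radius estimates all scores with relative error. This takes the place of the sampled sign patterns in [25].

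**Algorithm 1: Column generation by assignment steps**

1. Set $y_j=\eta/M$ for all $j$, and $s=-\eta$.
2. While $s<1$:
   1. Compute $\hat g_j\in[e^{-\eta}g_j,\,g_j]$. Put $\hat g=\max_j\hat g_j$ and $\bar s=\min\{\eta/q,\,1-s\}$.
   2. If $\hat g\le\xi_0C(0)/K$, add $\bar s$ to $s$ and end this *idle* iteration.
   3. Let $A=\{j:\hat g_j\ge e^{-2\eta}\hat g\}$.
   4. Take the largest $\alpha\le\eta/q$ for which $s':=\alpha\,y(A)/(e^{5\eta}K)\le\bar s$. Multiply $y_j$ by $1+\alpha$ for $j\in A$, and add $s'$ to $s$.

### 4.2 Rounding with Frozen Rates

We now assume a metric. The rounding of [22], in the form given in [13], maintains masses $z\in[0,1]^J$. It opens a point $h$ at rate $z_h$, and then multiplies each $z_j$ by $1-q_{hj}$. For a parameter $\hat P\in(0,\frac12]$, the coefficients are

$$q_{hj}=\kappa_{r_j}(d(h,j)),\qquad\kappa_r(x)=\min\{1,\,[1-x/r]_+/\hat P\},\qquad\kappa_0(x)=\mathbf 1[x=0],\tag{4}$$

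where $r_j\ge0$ is the least radius with $\sum_hz_hq_{hj}=1$. To ensure that $r_j$ exists, we add a dummy point at distance $\Delta+\max_iL_i$ from all other points, with permanent mass 1. The index $h$ includes the dummy, and the index $j$ does not.

Let $P(v)=\int_0^1xe^{-xv}dx$, and let $\tau$ be a small constant. Algorithm 2 rounds a vector with $|y|\le K$.

**Algorithm 2: Batched rounding**

1. Set $z_j=\min\{y_j,1\}$ and $R=\emptyset$.
2. For $l=0,\dots,\lceil\ln(1/\xi)/\tau\rceil-1$:
   1. With $\hat P=P(e^{-l\tau})$, compute radii $\hat r_j\le r_j$ whose coefficients $\hat q_{hj}$ satisfy $\sum_hz_h\hat q_{hj}\ge1-2\tau$.
   2. Estimate $\Omega_h=\sum_jz_j\hat q_{hj}$ to within $\tau^3K/4$. If the estimate is at least $3\tau^3K/4$, call $h$ *heavy* and set $m_h=\tau^{-3}$. Otherwise call it *light* and set $m_h=1$.
   3. Draw independent $N_h\sim\mathrm{Poisson}(\tau m_hz_h)$. Add every $h\in J$ with $N_h>0$ to $R$.
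   4. Multiply each $z_j$ by a number in $[\pi_j,\pi_j^{1-\tau}]$, where $\pi_j=\prod_h(1-\hat q_{hj}/m_h)^{N_h}$.

Batches, and special treatment of points that erase much mass, also appear in [4, 22]. In our version a heavy point is opened more often and erases proportionally less. Every step can then be carried out without listing the pairs $(h,j)$.

### 4.3 Meeting the Budget Exactly

Algorithms 1 and 2 exceed their budget by a small fraction. A small fraction of $k$ can still be too many centers to remove cheaply. We therefore compute an *anchor* solution $S$ and a scale $t$ with two properties. Some near-optimal solution differs from $S$ in $O(t/\varepsilon)$ centers, and any surplus of $O(\varepsilon t)$ centers can be removed at cost $O(\varepsilon)\,\mathrm{opt}$.

The difficulty is that we do not know which centers of $S$ to close. We let each cheap cluster of $S$ act as one weighted client, which earns a reward for being served from elsewhere. Running Algorithm 1 for a constant number of rewards reveals $O_\varepsilon(t)$ centers such that all the others may stay open.

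**Algorithm 3: Exemplar clustering with at most $k$ exemplars**

1. Compute a constant-factor solution (Lemma 4), and from it $S$ and $t$ (Lemma 5).
2. Repeat the following $\tilde O_\varepsilon(1)$ times, and return the cheapest feasible result.
   1. If $t\ge t_0(\varepsilon)$, compute $Z\subseteq S$ of size $O_\varepsilon(t)$ (Lemma 7). Keep $S\setminus Z$ open, run Algorithms 1 and 2 with budget about $|Z|$, and remove the surplus (Appendix C.3).
   2. Otherwise, find the constantly many changes by color coding and submodular maximization (Appendix C.4).

A case split on sensitivity to $k$ is used in [7], and recovery from an anchor is used in [23]. The counting in Lemma 5 follows the well-separated-pair arguments of [11, 3].

## 5 Approximation Analysis

In this section, we state the guarantees of the three algorithms. All proofs are given in the appendix. Throughout, $\xi$ is an arbitrary inverse polynomial in $n\Delta$.

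**Theorem 1 (Convergence of Column Generation).** *Let $\mathbb D$ have entries in $\{0\}\cup[1,\Delta]$, let $K\ge1$, and put $C^*=\min_{|y|\le K}C^+(y)$. With $\tilde O(\mathrm{poly}(1/\delta))$ assignment steps we can compute each of the following.*

*(a) W.h.p., a vector $y$ with $|y|\le(1+\delta)K$ and $C(y)\le C^*+\xi C(0)$.*

*(b) A vector $y$ with $|y|\le K$ and $O(K/\delta^4)$ nonzero entries that, with probability at least $1-\delta$, satisfies $C(y)\le(1-\delta)C^*+(\delta+\xi)C(0)$.*

**Corollary 1.** *For such a matrix and $\lambda\ge1$, the capacities of a $(1+\varepsilon)$-approximate solution of (2) can be found w.h.p. with $\tilde O(\mathrm{poly}(1/\varepsilon))$ assignment steps.*

These two statements need no triangle inequality, rank bound or condition number. The remaining ones concern the metric problem of Section 2.

**Theorem 2 (Batched Rounding).** *For each $\delta>0$ there is a $K_0(\delta)$ such that the following holds. If $|y|\le K$ and $K\ge K_0(\delta)$, then Algorithm 2 with a suitable $\tau=\Theta(\delta)$ uses $\tilde O_\delta(1)$ assignment steps and returns $R$ with*

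$$\mathbb E\,[|R|-K]_+\le\delta K,\qquad\mathbb E\,C(\mathbf 1_R)\le(\beta+\delta)\,C(y)+\xi C(0).$$

**Theorem 3 (Main Theorem).** *For every $\varepsilon>0$, Algorithm 3 uses $\tilde O_\varepsilon(1)$ assignment steps and $\tilde O_\varepsilon(n)$ further time. W.h.p. it returns at most $k$ candidates of cost at most $(1+2/e+\varepsilon)\,\mathrm{opt}$.*

**Corollary 2.** *A $(1+2/e+\varepsilon)$-approximation to $k$-median can be computed w.h.p.*

*(a) in $\tilde O_\varepsilon(|E|)$ time on a connected undirected graph with edge lengths at least 1 and diameter at most $\Delta$, for arbitrary client and candidate sets;*

*(b) in $\tilde O_\varepsilon(nk)$ time for unweighted clients in any metric of aspect ratio at most $\Delta$ given by a distance oracle.*

The constant $1+2/e$ cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [15]. For fixed $\varepsilon$ and polynomial $\Delta$, both running times are optimal up to logarithmic factors. For (b), this follows from the $\Omega(nk)$ lower bound of [21].

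## Appendix A: Column Generation

**Proof of Lemma 1.** Give each column with $a_j>0$ an independent exponential rank of rate $a_j$. W.h.p. all ranks lie within a factor $e^\chi\mathrm{poly}(n)$ of one another. For each power of $1+\eta/4$ in this range, run an assignment step on the columns of at most that rank.

This determines the least rank in every ball $B(i,r)$ up to a factor $1+\eta/4$. That rank is exponential with rate $a(B(i,r))$. Average it over $O(\eta^{-2}\log n)$ repetitions and take the reciprocal, reporting zero for empty balls. A Chernoff bound and a union bound over the at most $NM$ nonempty balls finish the proof. ∎

**Proof of Theorem 1(a).** We may assume $K<M$, since otherwise $y=\mathbf 1$ is optimal. Discard the terms whose weight is below $\xi_0C(0)$ divided by the number of terms. This changes $\tilde C$ by at most $\xi_0C(0)$. The live $p_e$ then have range $e^{O(q)}\mathrm{poly}(n\Delta/\delta)$, so Lemma 1 implements step 2.1.

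*Cost.* Let $y^*$ minimize $\tilde C$ subject to $|y^*|\le K$, and put

$$\Phi=\sum_{e\text{ live}}w_e\,\psi(s-y(B_e)).$$

Follow one iteration along the line segment between its endpoints, keeping the live set fixed. Let $g$ be the largest score at the start. For live $e$, both $s$ and $y(B_e)$ increase by at most $\eta/q$. Hence $p_e$ changes by a factor within $e^{\pm\eta}$.

Since $1\le[1-y^*(B_e)]_++y^*(B_e)$ and $p_e\le w_e\psi'(s)$, along the segment we have

$$\frac{\partial\Phi}{\partial s}=\sum_{e\text{ live}}p_e\le\psi'(s)\,\tilde C(y^*)+e^\eta Kg.$$

In a non-idle iteration, mass is added at rate $e^{5\eta}K$ per unit of $s$. It goes to columns whose score remains at least $e^{-4\eta}g$. This lowers $\Phi$ at rate at least $e^\eta Kg$, which cancels the last term. In an idle iteration, that term is at most $e^{2\eta}\xi_0C(0)$. Removing terms that are no longer live only lowers $\Phi$.

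Initially $\Phi\le\psi(-\eta)C(0)\le\xi_0C(0)$. Also $\int_{-\eta}^1\psi'\le\psi(1)\le1+\xi_0$. At termination, therefore,
$$\tilde C(y)\le\Phi\le\tilde C(y^*)+4\xi_0C(0).$$
Restoring the discarded terms keeps the error below $\xi C(0)$. The final mass is at most $\eta+(1+\eta)e^{5\eta}K\le(1+\delta)K$.

*Number of iterations.* Call a non-idle iteration *full* if $\alpha=\eta/q$. Every other iteration advances $s$ by $\bar s$, so there are $O(q/\eta)$ of those. The normalized scores

$$e^{-qs}g_j=\sum_{e\text{ live},\ j\in B_e}\frac{w_e}{e^{qs}+e^{qy(B_e)}}$$

never increase. In non-idle iterations their maximum lies in $[e^{-q}\xi_0C(0)/K,\ C(0)]$. Cut this interval into $O((q+\log K)/\eta)$ ranges of ratio $e^\eta$, and call the period during which the maximum stays in one range a *phase*.

Consider a column attaining the maximum in the last full iteration of a phase. Its score was at least $e^{-\eta}g$ throughout the phase, so it belonged to $A$ in every full iteration of the phase. Its score is positive, so its mass is still below 1. A phase therefore has $O((q/\eta)\log(M/\eta))$ full iterations. The total is $\tilde O(\mathrm{poly}(1/\delta))$. ∎

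**Proof of Theorem 1(b).** Run part (a) with accuracies $\delta_1=\delta^2/2$ and $\delta\xi$. Define the gain
$$G(y)=C(0)-\tilde C(y)=\sum_ew_e\min\{1,y(B_e)\},$$
and let $G^*$ be its maximum over $|y|\le K$. The proof above gives $G(y)\ge G^*-\delta\xi C(0)$.

Draw $\lceil K/\delta_1^2\rceil$ columns independently from $y/|y|$, and divide mass $K$ equally among the draws. Call the result $\hat y$. The expectation of $\min\{1,\hat y(B_e)\}$ is a concave nondecreasing function of the mean of $\hat y(B_e)$, being a Bernstein polynomial of such a function. At mean 1 the variance is at most $\delta_1^2$, so the expectation is at least $1-\delta_1$. Hence

$$\mathbb E\,G(\hat y)\ge\frac{1-\delta_1}{1+\delta_1}\,G(y)\ge(1-\delta^2)G^*-\delta\xi C(0).$$

Since $G^*-G(\hat y)\ge0$ always, Markov's inequality gives $G(\hat y)\ge(1-\delta)G^*-\xi C(0)$ with probability at least $1-\delta$. The claim follows from $C\le\tilde C\le C^+$. ∎

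**Proof of Corollary 1.** Use unit weights, caps $\Delta$ and $\xi=\delta/(N\Delta)$. Apply Theorem 1(a) for every power $K$ of $1+\delta$ in $[1,2M]$, and pad each output to mass at least 1. One of the outputs has $C(y)+\lambda|y|$ within a factor $1+O(\delta)$ of the optimum of (2).

For each output, Lemma 1 gives a number $\hat C$ with $C((1+\delta)y)\le\hat C\le C(y)$. Choose the output minimizing $\hat C+\lambda|y|$, and return $(1+\delta)y$. ∎

## Appendix B: Rounding

Fix a client, and let $d_j$ be its distance to $j$. For $v\in[0,1]$, a vector $u\ge0$ with $|u|\le1$, and $b\ge0$, define

$$\phi(v,u,b)=a(v,|u|)\,\langle u,d\rangle+(1-|u|)\,b,$$
$$a(v,x)=1+2\int_0^1(1-e^{-rv})\,dr+2P(v)(x-v).$$

One has $a\ge1$, $a(1,x)\le\beta$ and $\partial_va=2P'(v)(x-v)$. Also $0<P\le\frac12$ and $-\frac13\le P'<0$.

**Lemma 2 ([13, Lemma 3.3 and Corollary 3.6], based on [22, Theorem 4.1]).** *Let masses $z_h\in[0,1]$ on points of a metric space have total at least 1. Define $q$ by (4), where $0\le P(v)-\hat P\le\gamma$. If $0\le u\le z$, $|u|\le1$ and $b\ge0$, then there are vectors $u^h$ with $0\le u^h_j\le u_j(1-q_{hj})$ such that*

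$$\sum_hz_h\big[\phi(v,u^h,\min\{b,d_h\})-\phi(v,u,b)\big]\le\big(2vP'(v)(|u|-v)+2\gamma\big)\langle u,d\rangle.$$

The terms involving $b$ cancel in the proof in [13], so any value of $b$ is allowed.

**Proof of Theorem 2.**

*Implementation.* Distances to the dummy are known and need no assignment step.

For step 2.1, apply Lemma 1 to the weights $\max\{z_h,\tau/n\}$, overestimating by a factor of at most $1+\tau$. Let $\hat r_j$ be the least $r$ at which the estimate of $\sum_hz_h\kappa_r(d(h,j))$ reaches 1. Then $\hat r_j\le r_j$, so $\hat q\le q$. Moreover $\sum_hz_h\hat q_{hj}\ge1/(1+\tau)-\tau\ge1-2\tau$.

For step 2.2, draw $O(\tau^{-6}\log n)$ points $j$ with probability proportional to $z_j$. An assignment step on $\{j\}$ gives $\hat q_{hj}$ for all $h$, and Hoeffding's inequality gives the required accuracy.

For step 2.4, treat heavy and light points separately. Within each class, $-\ln(1-\hat q_{hj}/m_h)$ is a nonincreasing function of $d(h,j)$, possibly infinite. Lemma 1 with weights $N_h$ therefore underestimates $-\ln\pi_j$ by a factor no smaller than $1-\tau$.

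*Connection cost.* View round $l$ as the time interval $[l\tau,(l+1)\tau)$, during which $h$ rings at rate $m_hz_h$. The values $z,q,m$ stay frozen during the interval.

For the analysis of a client $i$, we maintain a pair $(u,b)$. Initially $b=L_i$, and $u$ is the nearest mass of $z$ within distance $L_i$, up to one unit. Then $C_i:=\langle u,d\rangle+(1-|u|)b$ is the integral for this client in (3). At time $s$ put $v=e^{-s}$. When $h$ rings, set

$$u\leftarrow(1-1/m_h)\,u+u^h/m_h,\qquad b\leftarrow\min\{b,d_h\}.$$

Each ring multiplies $u_j$ by at most $1-q_{hj}/m_h\le1-\hat q_{hj}/m_h$. So $u\le z$ holds throughout the round, and it still holds after step 2.4. Lemma 2 therefore applies at every moment, with the frozen $z$ and its exact coefficients $q$.

For fixed $v$ and $b$, the function $\phi$ is convex on the segment from $u$ to $u^h$, because its second derivative there is $4P(v)\,|u-u^h|\,\langle u-u^h,d\rangle\ge0$. It is also nondecreasing in $b$. A ring of $h$ thus changes $\phi$ by at most $1/m_h$ times the bracket in Lemma 2. Since the rate is $m_hz_h$, the drift due to rings is at most the right side of Lemma 2.

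The motion of $v$ contributes $-2vP'(v)(|u|-v)\langle u,d\rangle$, which cancels the first term. In round $l$ we may take $\gamma=\tau e^{-l\tau}/3$, and $\langle u,d\rangle\le C_i$ always. The total expected increase of $\phi$ is therefore $O(\tau)C_i$, and initially $\phi\le\beta C_i$.

Since $\sum_hz_hq_{hj}=1$, the drift of $u_j$ is at most $-u_j$. Hence $\mathbb E|u|\le\xi$ at the end. At that time
$$\min\{L_i,d(i,R)\}=b\le\phi+|u|L_i.$$
Taking expectations and summing over clients proves the cost bound.

*Number of centers.* Let $Y_l=\sum_jz_j\le K$ at the start of round $l$, and condition on everything before step 2.3. We have $Y_{l+1}\le\tilde Y:=\sum_jz_j\pi_j^{1-\tau}$. The Poisson generating function and the inequality $(1-x)^{1-\tau}\le1-(1-\tau)x$ give

$$\mathbb E\,\tilde Y\le\rho Y_l,\qquad\rho=e^{-\tau(1-3\tau)}.$$

One additional ring of $h$ changes $\tilde Y$ by at most $\Omega_h/m_h\le\tau^3K$. Also $\sum_hz_h\Omega_h\le Y_l$. The Poincaré inequality for Poisson variables yields

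$$\mathrm{Var}\,\tilde Y\le\sum_h\tau m_hz_h(\Omega_h/m_h)^2\le\tau^4KY_l.$$

Put $\Xi=\sum_l[Y_{l+1}-\rho Y_l]_+$. Since $\mathbb E\,Y_l\le\rho^lK$, we obtain $\mathbb E\,\Xi\le\sum_l\tau^2K\rho^{l/2}=O(\tau K)$. Furthermore,

$$\tau\sum_lY_l\le\frac{\tau}{1-\rho}\,(K+\Xi)=(1+O(\tau))(K+\Xi).$$

The number of rings of light points of $J$ is at most $\tau\sum_lY_l$ plus a martingale of variance $O(K)$. Heavy points have $\Omega_h\ge\tau^3K/2$, so their total mass in round $l$ is at most $2Y_l/(\tau^3K)$. They therefore ring $O(\tau^{-6})$ times in expectation over all rounds. Altogether,
$$\mathbb E[|R|-K]_+=O(\tau K+\sqrt K+\tau^{-6}),$$
which is $O(\tau K)$ once $K\ge\tau^{-7}$. ∎

## Appendix C: The Exact Budget

We take $\varepsilon$ below a small absolute constant and prove the ratio $\beta+O(\varepsilon)$. Rescaling $\varepsilon$ then gives Theorem 3. Fix an optimal solution $O^*$.

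### C.1 Trimming, Initialization and the Anchor

The first lemma is a form of the bi-point argument of [16].

**Lemma 3 (Trimming).** *Let $T,R\subseteq J$ be nonempty, with $|T|\le k_1\le k<k_2$ and $|R|\le k_2$. With $O(1)$ assignment steps we can find at most $k$ centers of cost at most*
$$\mathrm{cost}(R)+2\,\frac{k_2-k}{k_2-k_1}\,\mathrm{cost}(T).$$

*Proof.* Assume $|R|>k$. For each center of $T$, protect its nearest center in $R$. Every client $i$ is then within $d(i,R)+2d(i,T)$ of a protected center. Charge each center of $R$ the sum of $2d(i,T)$ over its clients. At least $|R|-|T|$ centers are unprotected. Delete the $|R|-k$ of them with least charge. They carry at most a fraction $\frac{|R|-k}{|R|-|T|}\le\frac{k_2-k}{k_2-k_1}$ of the total charge. ∎

The next lemma uses approximate Mettu–Plaxton radii [20].

**Lemma 4 (Initialization).** *With $\tilde O(1)$ assignment steps we can find, w.h.p., $k$ centers of cost $O(\mathrm{opt})$.*

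*Proof.* We may assume that the clients occupy more than $k$ points, since otherwise each can be given its nearest candidate. Fix $\lambda>0$. By Lemma 1, underestimate the number of clients in every ball by a factor of at most 2. For a client $p$, let $r_p$ be the least $r$ at which $r$ times the estimate reaches $\lambda$. The closed ball of radius $r_p$ around $p$ has at least $\lambda/r_p$ clients, and the open ball has at most $2\lambda/r_p$.

*A separated set.* We construct a set $Q_\lambda$ of clients such that

- $d(p,p')>10\max\{r_p,r_{p'}\}$ for distinct $p,p'\in Q_\lambda$;
- $d(p,Q_\lambda)\le20r_p$ for every client $p$.

Process the classes $r_p\in(2^{l-1},2^l]$ in increasing order. In each class, delete the points within $10\cdot2^l$ of the current set. Then add a maximal independent set of the graph joining the remaining points at distance at most $10\cdot2^l$.

The independent set is found by random marking, as in [19]. Suppose all closed neighborhoods have size at most $D$. Mark each point with probability $1/(2D)$, select the marked points with no marked neighbor, and delete their closed neighborhoods. A closed neighborhood of size greater than $D/2$ contains a mark with probability at least $1-e^{-1/4}$. Its first mark is then selected with probability at least $1/2$. So $O(\log n)$ repetitions halve $D$ w.h.p., and each takes $O(\log n)$ assignment steps.

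*Its size.* If $p\in Q_\lambda$ has a center of $O^*$ within $2r_p$, choose one, call it $\tilde p$, and say that $p$ is *matched*. These centers are distinct. Otherwise put $\tilde p=p$. The balls of radius $r_p$ are disjoint, and for unmatched $p$ the clients in the ball pay at least $\lambda$ in $O^*$. At most $\mathrm{opt}/\lambda$ points are therefore unmatched, and

$$\lambda(|Q_\lambda|-k)\le\mathrm{opt}.\tag{5}$$

The remaining centers of $O^*$, which we call *extra*, number at most $k-|Q_\lambda|+\mathrm{opt}/\lambda$.

*Its cost.* Let client $i$ have nearest points $p\in Q_\lambda$ and $o\in O^*$. We bound $d(i,\tilde p)$.

Suppose $o=\tilde p'$ for a matched $p'$. If $p'=p$, then $d(i,\tilde p)=d(i,o)$. Otherwise $d(i,p')>5\max\{r_p,r_{p'}\}$, so $d(i,\tilde p)\le\frac75d(i,p')\le\frac73d(i,o)$.

Now let $o$ be extra, with $w\ge1$ clients of total cost $a$. Its closest client $i_0$ has at least $w/2$ clients within distance $3a/w$. Hence $r_{i_0}\le\max\{3a,4\lambda\}/w$, and the clients of $o$ have total distance $O(a+\lambda)$ to $Q_\lambda$.

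Moving from $p$ to $\tilde p$ adds at most $2r_p$. This is at most $2\max\{d(i,p),d(i,o)\}$ unless both distances are below $r_p$. In that case $d(o,p)<2r_p$, which determines $p$ from $o$, and such clients add at most $4\lambda$ in total. Summing over all centers gives
$$\sum_id(i,\tilde p)=O(\mathrm{opt}+\lambda[k-|Q_\lambda|]_+).$$

Choose a uniformly random client in each Voronoi cell of $Q_\lambda$, and open its nearest candidate. The resulting set $S_\lambda$ has expected cost at most $2\sum_id(i,\tilde p)+\mathrm{opt}$.

*Choice of $\lambda$.* Let $\lambda$ range over the powers of two from $2^{-6}$ to $2|I|\Delta$. At the first value $Q_\lambda$ contains every client location, and at the last it is a single point. So $|Q_\lambda|>k\ge|Q_{2\lambda}|$ for some $\lambda$. Apply Lemma 3 with $R=S_\lambda$, $T=S_{2\lambda}$, $k_2=|Q_\lambda|$ and $k_1=|Q_{2\lambda}|$. The expected cost is $O(\mathrm{opt}+\lambda(k_2-k))$, which is $O(\mathrm{opt})$ by (5). Take the best of $O(\log n)$ runs, and pad it to $k$ centers. ∎

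If this solution has cost zero, we return it. From now on $\mathrm{opt}\ge1$.

**Lemma 5 (Anchor).** *With $\tilde O_\varepsilon(1)$ assignment steps we can find, w.h.p., a number $\Gamma=O(\mathrm{opt})$, an integer $t\ge1$, and solutions $S,T$ of cost at most $\Gamma$, such that:*

1. *$|S|=k$ and $|T|\le k-(t-1)/3$;*
2. *at most $t$ centers of $S$ serve no client;*
3. *some $O\subseteq J$ has $|O|\le k$, $|S\setminus O|\le6t/\varepsilon$ and $\mathrm{cost}(O)\le(1+14\varepsilon)\,\mathrm{opt}\le\Gamma$.*

*Proof.* Let $S_0$ come from Lemma 4, and put $\Gamma_0=\mathrm{cost}(S_0)$ and $\Gamma=2\Gamma_0$. If $k=1$, take $S=T=S_0$, $t=1$ and $O=O^*$. Otherwise, for $c\in S_0$, let $\sigma_c=d(c,S_0\setminus\{c\})$, and let $\rho_c$ be $\sigma_c$ times the number of clients of $c$.

*The scale.* Let $t$ be the least positive integer such that fewer than $t$ centers have $\rho_c\le\Gamma_0/t$. By minimality, some $t-1$ centers have $\sum\rho_c\le\Gamma_0$. The nearest-neighbor graph of $S_0$ has out-degree one, so it can be 3-colored in linear time. Among these $t-1$ centers, delete those of the most frequent color. Each deleted center keeps its nearest neighbor, so the remaining set $T$ has cost at most $2\Gamma_0$.

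*Recentering.* Let $I_c$ be the clients within $\sigma_c/5$ of $c$, and $J_c$ the candidates within $\varepsilon\sigma_c$. We find a point $\tilde c\in J_c$ whose total distance to $I_c$ is within a factor $1+\varepsilon$ of the best in $J_c$, by sampling as in [14].

Draw one random client from every nonempty $I_c$. For such $c$ and $j\in J_c$, the nearest drawn client is the one from $I_c$, so one assignment step serves all $c$ at once. Repeat $O(\varepsilon^{-2}\log n)$ times and take the empirical minimizer. To see that this works, suppose $j,j'\in J_c$ have mean distances $f>(1+\varepsilon)f'$ to $I_c$. The difference $d(i,j)-d(i,j')$ has absolute value at most $d(j,j')\le f+f'$, and mean at least $\varepsilon(f+f')/3$. By Hoeffding's inequality, $j$ is rejected w.h.p.

Put $S=\{\tilde c:c\in S_0\}$. For a client outside $I_c$, the distances to all points of $J_c$ agree up to a factor $1+14\varepsilon$. Hence $\mathrm{cost}(S)\le(1+14\varepsilon)\Gamma_0$.

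*The comparison solution.* Call $c$ *bad* if $O^*\cap J_c=\emptyset$. By the triangle inequality,
$$\varepsilon\sum_{c\text{ bad}}\rho_c\le\Gamma_0+\mathrm{opt}\le2\Gamma_0.$$
So at most $t+2t/\varepsilon\le3t/\varepsilon$ centers are bad.

The $k$ open balls of radius $\sigma_c/2$ are disjoint. The number of them containing two or more centers of $O^*$ is thus at most the number containing none, which is at most $3t/\varepsilon$. For all but $6t/\varepsilon$ centers $c$, therefore, the ball contains exactly one center of $O^*$, and that center lies in $J_c$. It serves all of $I_c$. Replacing each such center by $\tilde c$ gives $O$.

Finally, suppose more than $t$ centers of $S$ serve no client. Then raise $t$ to their number, and let $T$ consist of the other centers of $S$. ∎

### C.2 Closing Centers as a Covering Problem

Let $c(i)$ be the center of $S$ serving client $i$. Let $w_c$ and $a_c$ be the size and the cost of the cluster of $c$. Put $\theta=\varepsilon^2\Gamma/t$, and

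$$(\Lambda,H)=\begin{cases}\big(\Gamma/(\varepsilon t),\ \lceil12/\varepsilon^2\rceil\big)&\text{if }t\ge t_0,\\ \big(10\Gamma,\ \lfloor12t/\varepsilon\rfloor+1\big)&\text{if }t<t_0.\end{cases}$$

The threshold $t_0=t_0(\varepsilon)\ge1/\varepsilon$ is fixed in C.3. No constant in the case $t\ge t_0$ depends on it.

From now on, $C$ denotes (3) with unit weights and caps
$$L_i=d(i,c(i))+\Lambda/w_{c(i)}.$$

To *repair* a set $R$, add every $c\in S$ with $w_c>0$ and $d(c,R)>\Lambda/w_c$. Every client is then within its cap, so the repaired set has cost at most $C(\mathbf 1_R)$. For each added $c$, the quantities $\min\{L_i,d(i,R)\}+d(i,c)$ sum to at least $\Lambda$ over its cluster. Therefore

$$\text{repair adds at most }(C(\mathbf 1_R)+\Gamma)/\Lambda\text{ centers.}\tag{6}$$

Closing a center harms its own clients, and also clients that have moved to it from other clusters. We control the second effect with a chain $Z_0\subseteq\dots\subseteq Z_H\subseteq S$. Let
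$$Z_0=\{c:a_c>\theta\text{ or }w_c=0\}.$$
Given $Z_\ell$, each client with $c(i)\in Z_\ell$ places load $L_i$ on its nearest center in $S\setminus Z_\ell$, if there is one. Form $Z_{\ell+1}$ by adding the centers of load greater than $\theta$.

We have $|Z_0|\le t/\varepsilon^2+t$, and the total load is at most $\Gamma+|Z_\ell|\Lambda$. Hence $|Z_H|=O_\varepsilon(t)$.

For $\ell<H$, put $A_\ell=S\setminus Z_{\ell+1}$. Let $C^\ell$ be (3) with caps $L_i^\ell=\min\{L_i,d(i,S\setminus Z_\ell)\}$. Then

$$C^\ell(0)\le\Gamma+|Z_\ell|\Lambda=O_\varepsilon(\Gamma).\tag{7}$$

A *closing plan* for $y$ consists of numbers $0\le x_{cj}\le y_j$ for $c\in A_\ell$, with $x_c:=\sum_jx_{cj}\le1$. Set $x_c=0$ outside $A_\ell$, and write $|x|=\sum_cx_c$. The value of the plan is

$$F^\ell(y,x)=C^\ell(y)+\sum_{c,j}w_c\,d(c,j)\,x_{cj}.$$

For sets $Y\subseteq J$ and $X\subseteq A_\ell$, we write $F^\ell(Y,X)=C^\ell(\mathbf 1_Y)+\sum_{c\in X}w_c\,d(c,Y)$.

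**Lemma 6 (Closing Plans).**

*(a) For any closing plan, the vector $y'=y+\mathbf 1_{S\setminus Z_\ell}-(x_c)_c$ has mass $k+|y|-|Z_\ell|-|x|$, and $C(y')\le F^\ell(y,x)+\theta|x|$.*

*(b) There are $\ell<H$, $Y\subseteq J$ and $X\subseteq A_\ell$ with*
$$|X|\le12t/\varepsilon,\qquad|Y|\le|Z_\ell|+12t/\varepsilon,\qquad F^\ell(Y,X)\le\mathrm{cost}(O)+12\varepsilon\Gamma.$$
*Moreover, $|Y|-|Z_\ell|-|X|$ is at most $\varepsilon t$ if $t\ge t_0$, and at most $0$ if $t<t_0$.*

*Proof.* (a) Since $y'\ge y$, the radii $r<L_i^\ell$ contribute at most $C^\ell(y)$ to $C(y')$. Consider $L_i^\ell\le r<L_i$.

If $c=c(i)\notin Z_\ell$, then $L_i^\ell=d(i,c)$, and

$$[1-y'(B(i,r))]_+\le[x_c-y(B(i,r))]_+\le\sum_{j:\ d(c,j)>r-d(i,c)}x_{cj}.$$

This integrates to at most $\sum_jd(c,j)x_{cj}$.

If $c(i)\in Z_\ell$, then the ball contains the center $c$ on which $i$ placed its load, so the integrand is at most $x_c$. Centers in $A_\ell$ have load at most $\theta$. These clients therefore contribute at most $\theta|x|$ in total.

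(b) Let $\nu(c)$ be the nearest center of $O$ to $c$. The set $E_0=(S\setminus O)\cup\nu(S\setminus O)$ has at most $12t/\varepsilon$ elements. Choose $\ell$ so that the layer $D=Z_{\ell+1}\setminus Z_\ell$ contains the fewest of them. Then $|E_0\cap D|\le\varepsilon t$ if $t\ge t_0$, and $E_0\cap D=\emptyset$ otherwise. Put

$$X_0=A_\ell\setminus O,\qquad Y=\big(O\setminus(S\setminus Z_\ell)\big)\cup\nu(X_0),\qquad X=X_0\cup(Y\cap A_\ell).$$

The size bounds follow from $|O\setminus S|\le|S\setminus O|\le6t/\varepsilon$. Counting separately in $D$, in $A_\ell$, and outside both gives

$$|Y|+|S\setminus Z_\ell|-|X|=|O|+|Y\cap D|+|D\setminus O|\le k+|E_0\cap D|.$$

This proves the last assertion.

Since $O\subseteq Y\cup(S\setminus Z_\ell)$, each client pays at most $d(i,O)$ in $C^\ell(\mathbf 1_Y)$. For $c\in X_0$ we use instead that its cluster pays at most $a_c$, and that
$$w_c\,d(c,Y)=w_c\,d(c,O)\le a_c+\sum_{i:\,c(i)=c}d(i,O).$$
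The other members of $X$ have $d(c,Y)=0$. The total is at most $\mathrm{cost}(O)+2\theta|X_0|\le\mathrm{cost}(O)+12\varepsilon\Gamma$. ∎

### C.3 The Case $t\ge t_0$

**Lemma 7 (Few Centers May Close).** *With $\tilde O_\varepsilon(1)$ assignment steps we can find $Z\subseteq S$ with $|Z|=O_\varepsilon(t)$ such that, with probability at least $1/2$, some $y'\ge\mathbf 1_{S\setminus Z}$ satisfies*
$$|y'|\le k+5\varepsilon t,\qquad C(y')\le\mathrm{cost}(O)+O(\varepsilon\Gamma).$$

*Proof.* For a level $\ell$ and a reward $\mu\ge0$, extend $C^\ell$ by one row for each $c\in A_\ell$. This row is located at $c$ and has weight $w_c$ and cap $\mu/w_c$. Subtracting the constant $\mu|A_\ell|$ from the extended objective gives

$$\Psi_\mu(y)=C^\ell(y)-\sum_{c\in A_\ell}\int_0^\mu\min\{1,\,y(B(c,s/w_c))\}\,ds.$$

This function is convex and nonincreasing in $y$. It is concave and nonincreasing in $\mu$.

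*Construction.* Apply Theorem 1(b) to the extended objective for

- every level $\ell<H$;
- every multiple $\mu$ of $\theta$ in $[0,\Lambda]$;
- every positive multiple $K$ of $\varepsilon t$ up to $|Z_\ell|+13t/\varepsilon$.

These are $O_\varepsilon(1)$ runs, and their accuracy $\delta$ will depend only on $\varepsilon$. The union $Y_0$ of their supports has size $O_\varepsilon(t)$. Put $m=\lceil|Y_0|/(\varepsilon t)\rceil=O_\varepsilon(1)$.

For each $\ell$, order $A_\ell$ by $w_c\,d(c,Y_0)$, breaking ties by index, and take its first $\lceil12mt/\varepsilon\rceil$ elements. Let $Z$ consist of all these elements together with $Z_H$.

*One vector for all rewards.* Take $\ell,Y,X$ from Lemma 6(b), and a budget $K$ from the list with $|Y|\le K\le|Y|+\varepsilon t$. Subtract the constant $\mu(|A_\ell|-|X|)$ from the extended objective. It then equals $C^\ell(0)+\mu|X|$ at $y=0$. At $\mathbf 1_Y$, with distances stretched by $1+\delta$, it is at most $(1+\delta)F^\ell(Y,X)$. By Theorem 1(b), the output $y^\mu$ therefore satisfies

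$$\Psi_\mu(y^\mu)+\mu|X|\le F^\ell(Y,X)+\delta\big(C^\ell(0)+\mu|X|\big)+\xi\big(C^\ell(0)+\mu k\big).$$

By (7) and $\mu|X|\le12\Gamma/\varepsilon^2$, we can choose $\delta=\delta(\varepsilon)$ and $\xi$ so that each error term is at most $\varepsilon\Gamma$. We also make $\delta$ small enough that all rewards succeed together with probability at least $1/2$.

Rounding an arbitrary $\mu\in[0,\Lambda]$ down to a multiple of $\theta$ loses at most $\theta|X|\le12\varepsilon\Gamma$. By the minimax theorem, there is a single $y$ supported on $Y_0$, with $|y|\le K$, such that

$$\Psi_\mu(y)+\mu|X|\le\mathrm{cost}(O)+26\varepsilon\Gamma\le2\Gamma\qquad\text{for all }\mu\in[0,\Lambda].\tag{8}$$

Raise each coordinate in $Y_0$ to the next larger multiple of $1/m$. This adds at most $\varepsilon t$ mass and preserves (8).

*The closing plan.* Cut $y$ into pieces of mass $1/m$. Give each $c\in A_\ell$ one *slot* for each of its $m$ nearest pieces, or for all pieces if there are fewer. A slot at $j$ has price $w_c\,d(c,j)$. Then

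$$\Psi_\mu(y)=C^\ell(y)-\frac1m\sum_{\text{slots}}[\mu-\text{price}]_+.$$

Take slots in order of price, breaking ties by the index of $c$. Stop when $m|X|$ slots have been taken or when none of price at most $\Lambda$ remains. This defines a closing plan $x$ with $|x|\le|X|$. If a slot of $c$ is taken, then so is the cheapest slot of every center preceding $c$ in the order on $A_\ell$. Hence $x_c>0$ implies $c\in Z$.

If $|x|=|X|$, apply (8) with $\mu$ equal to the last price taken, or with $\mu=0$ if $X$ is empty. Otherwise apply it with $\mu=\Lambda$. In both cases,

$$F^\ell(y,x)+\Lambda(|X|-|x|)\le\mathrm{cost}(O)+26\varepsilon\Gamma.$$

In particular, $|X|-|x|\le2\varepsilon t$. Since also $|y|\le|Y|+2\varepsilon t$, Lemma 6 gives the required $y'$. ∎

Suppose Lemma 7 succeeds. Put $K=|Z|+5\varepsilon t$, so that $K\le c_\varepsilon t$ for some constant $c_\varepsilon\ge1$. Set $\delta=\varepsilon/c_\varepsilon$, and choose $t_0$ so that $\varepsilon t_0\ge\max\{1,K_0(\delta)\}$.

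Use the caps $\min\{L_i,d(i,S\setminus Z)\}$. Under these caps, the vector $y'-\mathbf 1_{S\setminus Z}$ has mass at most $K$ and cost at most $C(y')$. Apply Theorem 1(a) with budget $K$, and then Theorem 2 with budget $(1+\delta)K$. Adding $S\setminus Z$ to the output gives a set $R$ with

$$\mathbb E[|R|-k]_+=O(\varepsilon t),\qquad\mathbb E\,C(\mathbf 1_R)\le\beta\,\mathrm{cost}(O)+O(\varepsilon\Gamma).$$

Repair $R$. By (6), its expected surplus remains $O(\varepsilon t)$, and its true cost now satisfies the second bound. Then apply Lemma 3 with the set $T$ of Lemma 5. Each surplus center adds at most $6\Gamma/(t-1)$ to the cost.

We obtain at most $k$ centers of expected cost at most $(\beta+O(\varepsilon))\,\mathrm{opt}$. By Markov's inequality, a bound of the same form holds with probability $\Omega(\varepsilon)$.

### C.4 The Case $t<t_0$

We combine color coding [1] with the leader method of [8]. Take $\ell,Y,X$ from Lemma 6(b), and write $Y=\{o_1,\dots,o_p\}$ and $X=\{c_1,\dots,c_x\}$. Here $p,x=O_\varepsilon(1)$ and $F^\ell(Y,X)\le2\Gamma$.

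To *guess* means to choose at random among $O_\varepsilon(1)$ possibilities. We guess $\ell$, $p$ and $x$, and look for sets $Y'$ and $X'\subseteq A_\ell$ with $|Y'|\le p$, $|X'|=x$ and

$$F^\ell(Y',X')\le\beta F^\ell(Y,X)+O(\varepsilon\Gamma).\tag{9}$$

If $p=0$, then $x=0$ and the empty sets suffice. Otherwise we construct candidate sets $J_a\ni o_a$ for $a=1,\dots,p$, and choose one point from each.

*Closed centers.* Skip this step if $x=0$. Color $A_\ell$ at random with $x$ colors. With probability $x^{-x}$, each $c_b$ receives color $b$. Round the weights $w_c$ up to powers $\hat w_c$ of $1+\varepsilon$. For each $b$, guess the index $a(b)$ of the nearest center of $Y$ to $c_b$. Also guess the value $v_b$ obtained by rounding $\hat w_{c_b}d(c_b,Y)$ up to a multiple of $\varepsilon\Gamma/x$.

Keep a candidate $j$ in $J_a$ only if, for every $b$ with $a(b)=a$, some $c$ of color $b$ has $\hat w_c\,d(c,j)\le v_b$. This takes one assignment step per color and weight class. Every transversal $Y'$ of the sets $J_a$ now comes with $x$ distinct centers $X'$ such that

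$$\sum_{c\in X'}w_c\,d(c,Y')\le(1+\varepsilon)\sum_{c\in X}w_c\,d(c,Y)+\varepsilon\Gamma.\tag{10}$$

*Leaders.* Let $\bar L=\sum_iL_i^\ell$. If $\bar L=0$, any transversal satisfies (9). Otherwise, by (7), choose $\eta=\Omega_\varepsilon(1)$ with $(p+2)\eta\bar L\le\varepsilon\Gamma$.

Let $I_a$ be the set of clients served by $o_a$ in $Y$ that have $d(i,o_a)<L_i^\ell$. For $i\in I_a$, let $e_i$ be $d(i,o_a)$ rounded up to a multiple of $\eta L_i^\ell$.

Guess which sets $I_a$ have total cap at least $\eta\bar L$. Order each of these by $e_i$, and consider its shortest prefix of total cap at least $\eta\bar L$. Draw a client $i_a$ with probability proportional to its cap. It lies in this prefix with probability at least $\eta$. Guess $e_{i_a}$, and intersect $J_a$ with the ball of radius $e_{i_a}$ around $i_a$. The point $o_a$ remains in $J_a$. Define

$$b_i=\min\Big\{L_i^\ell,\ \min_a\big(d(i,i_a)+e_{i_a}\big)\Big\},$$

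where $a$ ranges over the indices that have a leader.

In each $I_a$, all clients except a set of total cap below $\eta\bar L$ have a leader with $e_{i_a}\le e_i$. For these clients,
$$b_i\le d(i,o_a)+2e_i\le3d(i,o_a)+2\eta L_i^\ell.$$
Clients in no $I_a$ already pay their full cap under $Y$. Therefore

$$\sum_ib_i\le3C^\ell(\mathbf 1_Y)+\varepsilon\Gamma.$$

*Selection.* For every transversal $Y'$, each client pays at most $b_i$. Hence
$$C^\ell(\mathbf 1_{Y'})=\sum_ib_i-f(Y'),\qquad f(Y')=\sum_i[b_i-d(i,Y')]_+.$$

Draw $\tilde O_\varepsilon(1)$ clients with probabilities $L_i^\ell/\bar L$, and compute their distances with one assignment step each. Estimate $f(Y')$ by the average of $\bar L\,[b_i-d(i,Y')]_+/L_i^\ell$ over the draws. The terms lie in $[0,\bar L]$. By Hoeffding's inequality and (7), the estimate is w.h.p. within $\varepsilon\Gamma$ of $f$ on all of the at most $n^p$ transversals.

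The estimate is monotone submodular on the disjoint union of the sets $J_a$, and it can be evaluated in $\tilde O_\varepsilon(1)$ time. For a partition matroid of rank $O_\varepsilon(1)$, the algorithm of [2] finds an expected $(1-1/e-\varepsilon)$-approximate maximizer with $\tilde O_\varepsilon(n)$ evaluations and time. Extend its output to a transversal $Y'$. Then

$$\mathbb E\,C^\ell(\mathbf 1_{Y'})\le\frac1e\sum_ib_i+\Big(1-\frac1e\Big)C^\ell(\mathbf 1_Y)+O(\varepsilon\Gamma)\le\beta\,C^\ell(\mathbf 1_Y)+O(\varepsilon\Gamma).$$

Together with (10) and Markov's inequality, this proves (9) with probability $\Omega_\varepsilon(1)$.

By Lemma 6, the set $R=Y'\cup(S\setminus(Z_\ell\cup X'))$ has at most $k$ centers, and
$$C(\mathbf 1_R)\le\beta\,\mathrm{cost}(O)+O(\varepsilon\Gamma)<9\Gamma.$$
Since $\Lambda=10\Gamma$, repair adds no center by (6). Thus $\mathrm{cost}(R)\le C(\mathbf 1_R)\le(\beta+O(\varepsilon))\,\mathrm{opt}$.

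### C.5 Proofs of Theorem 3 and Corollary 2

**Proof of Theorem 3.** Lemmas 4 and 5 succeed w.h.p. In either case of step 2, one trial uses $\tilde O_\varepsilon(1)$ assignment steps. With probability $\Omega_\varepsilon(1)$, it produces at most $k$ centers of cost at most $(\beta+O(\varepsilon))\,\mathrm{opt}$. One assignment step evaluates a trial exactly. The cheapest feasible result among $O_\varepsilon(\log n)$ trials therefore satisfies this bound w.h.p. ∎

**Proof of Corollary 2.** For (a), implement each assignment step by Dijkstra's algorithm with multiple sources.

For (b), we use the coreset of [9], initialized by [21]. In $\tilde O_\varepsilon(nk)$ time, it gives $\tilde O_\varepsilon(k)$ positively weighted points that preserve the cost of every set of $k$ centers up to a factor $1\pm\varepsilon$.

Every original cost is either zero or in $[1,n\Delta]$. We may therefore truncate the weights at $2n\Delta$ and round them up to multiples of $\varepsilon/(n\Delta)$, losing a factor $1+O(\varepsilon)$. After scaling, the weights are integer multiplicities of size $\mathrm{poly}(n\Delta/\varepsilon)$.

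Join every coreset point to every other point of $V$ by an edge of the true length. This graph has $\tilde O_\varepsilon(nk)$ edges and preserves all distances between coreset points and candidates. Apply (a), with $\Delta$ enlarged polynomially. ∎
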